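# Multiparametric linear programming: the gap between support set and optimal basis invariancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A critical region of support set or optimal partition invariancy may contain many regions of optimal basis invariancy, and so it admits larger tolerances. We bound this advantage for regions that are pointed, full-dimensional cones. Take a program with $m$ equations and $n$ variables, and add to the right-hand side a uniformly random admissible vector of comparable size. With probability at least $1/2$, the optimal basis selected by a suitable random auxiliary objective keeps a fraction $\Omega(m^{-5/2}/\sqrt{\log n})$ of every symmetric tolerance of the nominal right-hand side. The bound does not depend on the conditioning of the matrix. We construct a network program in which, with probability above $1/2$, no optimal basis keeps more than a fraction $O(m^{-2})$. This order is exact for programs with bounded normalized tableaux. A second example shows that a badly chosen auxiliary objective loses an exponential factor. The results carry over to objective function perturbation.

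**Keywords:** *Linear programming, sensitivity analysis, tolerance analysis, degeneracy, Carathéodory's theorem.*

## 1 Introduction

Parametric analysis of a linear program traditionally asks when an optimal basis stays optimal [4], and tolerance analysis asks for a large symmetric set of such perturbations [16]. Under degeneracy the answer depends on the basis [10], which led to invariancies that refer to no basis [6, 10]. Hladík [7] described their critical regions for many parameters and later used them in tolerance analysis [8]. In [7, Section 3.3], the size of these regions is named as their main advantage over optimal basis invariancy. We ask how large this advantage can be.

Consider the program

$$\min\ c^Tx \ \text{ subject to }\ Ax=\delta,\ x\ge 0, \tag{P$_\delta$}$$

where $A\in\mathbb R^{m\times n}$. Let $x^*$ be optimal for $\delta=\delta^0$, and let $P:=\{j\mid x^*_j>0\}$. By [7, Section 3.2], an optimal solution with support inside $P$ exists exactly when $\delta$ lies in

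$$\mathcal C:=\{A_Px_P\mid x_P\ge0\}.$$

The relative interior of $\mathcal C$ is the region where the support $P$ itself is preserved. For strictly complementary $x^*$, it is also the region of optimal partition invariancy. Each basis $B\subseteq P$ is optimal on $\Upsilon_B:=\{A_Bx_B\mid x_B\ge 0\}$, which is a part of $\mathcal C$.

At a prescribed right-hand side the advantage can be infinite: an interior point of $\mathcal C$ may lie on the boundary of every $\Upsilon_B$ containing it (Example 1). We therefore compare the invariancies after a random perturbation. We assume that

* $A_P$ has rank $m\ge2$;
* a vector $w$ with $A_P^Tw>0$ is given. One exists whenever the optimal solution set is bounded.

Thus $\mathcal C$ is pointed and $\delta^0$ is an interior point. Put

$$\mathcal M:=\{u\mid \delta^0\pm u\in\mathcal C\},\qquad \Delta:=\{\xi\in\mathcal C\mid w^T\xi\le1\},\qquad \theta:=w^T\delta^0 .$$

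The set $\mathcal M$ is the largest symmetric tolerance region at $\delta^0$. It contains every admissible box or ball centred at zero. We draw $\delta$ uniformly from $\Omega:=\delta^0+\Delta$, so $1/\theta$ is the relative size of the perturbation. Always $\delta+\mathcal M\subseteq\mathcal C$, and the fraction of this tolerance kept by an optimal basis $B$ is

$$\tau_B(\delta):=\max\{\varepsilon\ge0\mid \delta+\varepsilon\mathcal M\subseteq\Upsilon_B\}.$$

Under these assumptions, and for $\theta=1$, our results are as follows.

* **A lower bound for all matrices.** With probability at least $1/2$, a random auxiliary objective selects a basis with $\tau_B=\Omega(m^{-5/2}/\sqrt{\log n})$ (Theorem 2). With the same probability, some basis has $\tau_B=\Omega(m^{-3}/\sqrt{\log m})$, however large $n$ is (Corollary 1).
* **A quadratic gap.** In a network program, with probability above $1/2$, every optimal basis has $\tau_B=O(m^{-2})$ (Theorem 3). This is the worst possible order when the tableau entries are bounded after normalizing the columns by $w$ (Theorem 1).

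Example 2, where $\theta=8m$, shows that a particular auxiliary objective can make $\tau_B$ exponentially small for almost all $\delta\in\Omega$. For general matrices we do not determine the exact exponent.

To our knowledge, no polynomial lower bound of this kind was known for arbitrary matrices. Quantitative Steinitz theorems [2, 9] keep a ball around a prescribed point of a $d$-polytope, but they use $2d$ vertices, which is too many for a basis. Friedlander [3] bounds the tolerance of an optimal vertex under random costs for 0/1 polytopes. Smoothed analysis of the simplex method [15] perturbs the matrix itself.

The closest work is that of Kelner and Spielman [12]; see also [1]. We take from it the idea that random shifts of the constraints make edges long, so that a bound on total length becomes a bound on the number of edges. The estimates there depend on the roundness or the width of the polyhedron. We avoid such parameters by measuring edges with a convex function adapted to the distribution of the shifts. A distribution of the same type appears in the Gaussian–Delaunay tessellation [5], and Lemma 4 is a gamma-type identity in the sense of [14]. Selecting a basic solution by a random objective is suggested in [7, Section 2.3].

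**Notation**

| Symbol | Meaning |
|---|---|
| $p$ | the cardinality of $P$ |
| $a_j$ | the normalized column $A_{\bullet j}/(w^TA_{\bullet j})$, $j\in P$ |
| $\Vert y\Vert_*$ | $\max\{y^Tu\mid u\in\mathcal M\}$ |
| $\operatorname{vol}$, $\operatorname{area}$ | $m$-dimensional and $(m-1)$-dimensional volume |
| $e_i$ | the $i$-th unit vector |

## 2 Right-hand side perturbation

Scaling the columns changes no critical region. We therefore suppose that $A_P$ has columns $a_j$, so that $w^Ta_j=1$. The index $j$ always runs through $P$.

### 2.1 Tolerances and walls

Given $r\in\mathbb R^P$, we select a basis by solving

$$\min\ r^Tx_P\ \text{ subject to }\ A_Px_P=\delta,\ x_P\ge0. \tag{1}$$

The dual feasible set is $\mathcal Q:=\{z\mid a_j^Tz\le r_j\ \forall j\}$. Call $r$ *generic* if at most $m$ of these inequalities are tight at any point of $\mathcal Q$. This excludes only a subset of finitely many hyperplanes.

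Let $r$ be generic. Each vertex $z_B$ of $\mathcal Q$ has a unique basis $B$. The corresponding cones $\Upsilon_B$, called *cells*, form the normal fan of $\mathcal Q$, so they cover $\mathcal C$ and meet along common faces. For $\delta$ interior to a cell, let $B(\delta)$ and $z(\delta)$ be its basis and vertex. The basis $B(\delta)$ is optimal for both (1) and (P$_\delta$). We write $\tau(\delta):=\tau_{B(\delta)}(\delta)$.

For a set $I\subseteq P$ indexing $m-1$ independent columns, let $\nu_I$ be a unit normal to their span, and put

$$\alpha_I:=\frac{\operatorname{area}(\{A_Ix_I\mid x_I\ge0\}\cap\Omega)}{\operatorname{vol}\Omega},\qquad E_I:=\{z\in\mathcal Q\mid A_I^Tz=r_I\}.$$

We consider only sets with $\alpha_I>0$. Note that $\nu_I$ and $\alpha_I$ do not depend on $r$. Since $\Omega$ lies in the interior of $\mathcal C$, there are columns strictly on both sides of the span of $A_I$. Hence $E_I$ is either empty or a bounded edge of $\mathcal Q$.

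In the latter case we call $I$ a *wall*. The edge then has endpoints $z_I^-$ and $z_I^+=z_I^-+|E_I|\nu_I$, where $|E_I|$ is its length. The vector $\nu_I$ points from the cell of $z_I^-$ into the cell of $z_I^+$. The quantity to be estimated is

$$S(r):=\sum_{\text{walls } I}\alpha_I\|\nu_I\|_* .$$

We need three facts about $\mathcal M$ and $\Omega$. First, the definition of $\mathcal M$ gives

$$\|y\|_*\le y^T\delta^0\quad\text{whenever } A_P^Ty\ge0. \tag{2}$$

Next, $\Omega$ is a pyramid with apex $\delta^0$, base in the hyperplane $w^T\delta=1+\theta$, and height $1/\|w\|_2$. Let $g$ be its outer unit normal, and let $\mu$ be the area measure on $\partial\Omega$ divided by $\operatorname{vol}\Omega$. The base has measure $m\|w\|_2$ and normal $w/\|w\|_2$. On the other facets $A_P^Tg\le0$. Therefore every bounded measurable $\psi:\partial\Omega\to\mathcal C$ satisfies

$$\int g^T\psi\,d\mu\le m\cdot(\text{the mean of } w^T\psi \text{ over the base}). \tag{3}$$

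Finally, $\int g^T\delta^0\,d\mu=0$. The base contributes $m\theta$, and the integrand is negative elsewhere. Applying (2) to $g$ or $-g$, we get

$$\int\|g\|_*\,d\mu\le\int|g^T\delta^0|\,d\mu=2m\theta. \tag{4}$$

No facet hyperplane of $\Omega$ passes through the origin, so no wall overlaps $\partial\Omega$ in a set of positive area.

**Lemma 1.** *For generic $r$, uniform $\delta\in\Omega$ and $\varepsilon>0$, we have*

$$\Pr[\tau(\delta)<\varepsilon]\le2\varepsilon\,(S(r)+m\theta).$$

*Proof.* Let $D$ be a full-dimensional intersection of a cell with $\Omega$. For each facet $F$ of $D$, with outer unit normal $g_F$, fix $u_F\in\mathcal M$ such that $g_F^Tu_F=\|g_F\|_*$.

Let $\delta$ be an interior point of $D$ with $\tau(\delta)<\varepsilon$. The largest $t$ with $\delta+t\mathcal M\subseteq D$ is less than $\varepsilon$, and $\delta+tu_F\in F$ for some $F$. Hence $\delta$ lies in the prism $F-[0,\varepsilon]u_F$, whose volume is $\varepsilon\|g_F\|_*\operatorname{area}F$.

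Sum over all $D$ and $F$ and divide by $\operatorname{vol}\Omega$. Each wall is counted twice and $\partial\Omega$ once, so the claim follows from (4). □

**Lemma 2.** *Let $r$ be generic, and let $\Psi$ assign a vector of $\mathbb R^m$ to each vertex of $\mathcal Q$. Then*

$$\sum_{\text{walls } I}\alpha_I\,\nu_I^T\big(\Psi(z_I^+)-\Psi(z_I^-)\big)=\int g^T\Psi(z(\delta))\,d\mu(\delta).$$

*Proof.* The constant field $\Psi(z_B)$ has zero flux through the boundary of $\Upsilon_B\cap\Omega$. Add these equations over the cells. On a wall $I$, the outer normal is $-\nu_I$ for the cell of $z_I^+$ and $\nu_I$ for the cell of $z_I^-$. □

### 2.2 Arbitrary auxiliary objective

Let $\kappa\ge1$ be the largest absolute value of an entry of $A_B^{-1}a_j$, over all bases $B\subseteq P$ and all $j$. For instance, $\kappa=1$ for a transportation problem in which $w^T\delta$ is proportional to the total supply.

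**Theorem 1.** *For every generic $r$, uniform $\delta\in\Omega$ and $\varepsilon>0$, we have*

$$\Pr[\tau(\delta)<\varepsilon]\le2\varepsilon\,\theta\kappa m^2.$$

*Proof.* Let $I\cup\{j^+\}$ and $I\cup\{j^-\}$ be the bases of $z_I^+$ and $z_I^-$. Apply Lemma 2 to $\Psi(z_B):=\sum_{j\in B}a_j$. This vector lies in $\mathcal C$ and satisfies $w^T\Psi=m$, so (3) yields

$$\sum_{\text{walls } I}\alpha_I\big(|\nu_I^Ta_{j^+}|+|\nu_I^Ta_{j^-}|\big)\le m^2.$$

Each $u\in\mathcal M$ equals $\frac12(\delta^0+u)-\frac12(\delta^0-u)$. It is thus a combination of the $a_j$ whose coefficients have absolute sum at most $\theta$. Hence $\|\nu_I\|_*\le\theta\max_j|\nu_I^Ta_j|$.

The ratios $\nu_I^Ta_j/\nu_I^Ta_{j^\pm}$ are tableau entries, so $\|\nu_I\|_*\le\theta\kappa|\nu_I^Ta_{j^\pm}|$ for both signs. Consequently $S(r)\le\theta\kappa m^2/2$. Lemma 1 and $2m\le\kappa m^2$ finish the proof. □

### 2.3 Random auxiliary objective

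In general $\kappa$ is not bounded by any function of $m$ and $n$. To remove it, let the $r_j$ be independent of each other and of $\delta$, with

$$\Pr[r_j>t]=\exp(-e^t). \tag{5}$$

That is, $r_j$ is the logarithm of an exponential variable with mean one. Its density is $e^t\exp(-e^t)$, and $r$ is generic almost surely. Define

$$\Phi(z):=\sum_je^{a_j^Tz}.$$

The first lemma expresses the probability of a wall as an integral along its edge.

**Lemma 3.** *For every $I$ with $\alpha_I>0$, we have*

$$\Pr[I\text{ is a wall}]=\frac12\,\mathbb E\int_{E_I}\sum_je^{a_j^Tz}\,|a_j^T\nu_I|\,dz,$$

*where $dz$ is the length element.*

*Proof.* Condition on $r_I$ and write the line $A_I^Tz=r_I$ as $z_t=z_0+t\nu_I$. Then

$$\Pr[z_t\in\mathcal Q]=\prod_{l\notin I}\exp(-e^{a_l^Tz_t}).$$

For $j$ with $a_j^T\nu_I>0$, let $t_j$ solve $a_j^Tz_t=r_j$. The variable $t_j$ has density

$$(a_j^T\nu_I)\,e^{a_j^Tz_t}\exp(-e^{a_j^Tz_t}).$$

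Almost surely, $I$ is a wall if and only if $z_{t_j}\in\mathcal Q$ for one such $j$, and this $j$ is then unique. By independence,

$$\Pr[I\text{ is a wall}]=\int_{\mathbb R}\ \sum_{j:\ a_j^T\nu_I>0}(a_j^T\nu_I)\,e^{a_j^Tz_t}\,\Pr[z_t\in\mathcal Q]\,dt.$$

The same formula holds with $-\nu_I$ in place of $\nu_I$. Average the two, use Tonelli's theorem, and take the expectation over $r_I$. □

**Lemma 4.** *Let $\delta\in\mathcal C$ be fixed and lie on no hyperplane spanned by columns $a_j$. Then $\mathbb E\,\Phi(z(\delta))^2=m(m+1)$.*

*Proof.* Almost surely, exactly one basis $B\subseteq P$ with $\delta\in\Upsilon_B$ has $A_B^{-T}r_B\in\mathcal Q$. Changing variables from $r_B$ to $z=A_B^{-T}r_B$, we see that $z(\delta)$ has density $f(z)e^{-\Phi(z)}$, where

$$f(z):=\sum_{B:\ \delta\in\Upsilon_B}|\det A_B|\prod_{j\in B}e^{a_j^Tz}.$$

Since $w^Ta_j=1$, we have $f(z+tw)=e^{mt}f(z)$ and $\Phi(z+tw)=e^t\Phi(z)$. A translation along $w$ therefore turns $\int fe^{-\Phi}=1$ into

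$$\int fe^{-\beta\Phi}=\beta^{-m}\qquad\text{for all }\beta>0.$$

Differentiate twice at $\beta=1$. □

**Theorem 2.** *For $r$ distributed by (5), uniform $\delta\in\Omega$ and $\varepsilon>0$, we have*

$$\Pr[\tau(\delta)<\varepsilon]\le4\varepsilon\,m^{5/2}\sqrt{\theta(1+\theta)\ln p}.$$

*Proof.* Put $F:=\Phi^2/2$, so that $\nabla^2F=\Phi\nabla^2\Phi+\nabla\Phi\nabla\Phi^T$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_je^{a_j^Tz}|a_j^T\nu|\Big)^2\le\Phi(z)\sum_je^{a_j^Tz}(a_j^T\nu)^2\le\nu^T\nabla^2F(z)\,\nu .$$

Insert this into Lemma 3, multiply by $\alpha_I\|\nu_I\|_*$ and sum over $I$. A second application of the Cauchy–Schwarz inequality gives

$$\mathbb E\,S(r)\le\tfrac12\sqrt{L_1L_2}, \tag{6}$$

where

$$L_1:=\mathbb E\sum_{\text{walls } I}\alpha_I|E_I|\,\|\nu_I\|_*^2,\qquad
L_2:=\mathbb E\sum_{\text{walls } I}\alpha_I\int_{E_I}\nu_I^T\nabla^2F(z)\,\nu_I\,dz.$$

First we estimate $L_2$. The integral over $E_I$ equals $\nu_I^T(\nabla F(z_I^+)-\nabla F(z_I^-))$, so Lemma 2 applies with $\Psi=\nabla F$. The vector $\nabla F(z)=\Phi(z)\sum_je^{a_j^Tz}a_j$ lies in $\mathcal C$, and $w^T\nabla F=\Phi^2$. Almost every point of the base of $\Omega$ meets the assumption of Lemma 4. Hence (3) yields

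$$L_2\le m^2(m+1). \tag{7}$$

Now we estimate $L_1$. Apply John's theorem [11] to the smallest ellipsoid containing the symmetric convex body $\mathcal M$. It provides finitely many points $u_l\in\mathcal M$ and weights $\gamma_l\ge0$ with $\sum_l\gamma_l=m$ such that $H:=\sum_l\gamma_lu_lu_l^T$ satisfies

$$\|y\|_*^2\le y^THy\qquad\text{for all } y.$$

From the form of $H$ we also have $|y^THy'|\le m\|y\|_*\|y'\|_*$.

Let $R:=\max_jr_j-\min_jr_j$ and $s(\delta):=(\max_jr_j)\,w-z(\delta)$. Dual feasibility gives $A_P^Ts(\delta)\ge0$. The components of a feasible solution of (1) sum to $w^T\delta$, so strong duality gives $z(\delta)^T\delta\ge(\min_jr_j)\,w^T\delta$. For $\delta\in\Omega$ we have $\delta-\delta^0\in\mathcal C$, and (2) implies

$$\|s(\delta)\|_*\le s(\delta)^T\delta^0\le s(\delta)^T\delta\le R(1+\theta).$$

Use Lemma 2 with $\Psi(z):=H\big(z-(\max_jr_j)w\big)$, and then (4). We obtain

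$$\sum_{\text{walls } I}\alpha_I|E_I|\,\nu_I^TH\nu_I=-\int g^THs\,d\mu\le2m^2\theta(1+\theta)R.$$

By Jensen's inequality, $\mathbb E\max_jr_j\le\ln\mathbb E\sum_je^{r_j}=\ln p$. The minimum of the $e^{r_j}$ is exponential with mean $1/p$. Hence $-\mathbb E\min_jr_j$ equals $\ln p$ plus Euler's constant, which is less than $\ln2$. Thus $\mathbb ER\le3\ln p$ and

$$L_1\le6m^2\theta(1+\theta)\ln p. \tag{8}$$

Since $m+1\le3m/2$, the estimates (6)–(8) give

$$\mathbb E\,S(r)\le\tfrac32\,m^{5/2}\sqrt{\theta(1+\theta)\ln p}.$$

For $p\ge m\ge2$ we also have $2m\theta\le m^{5/2}\sqrt{\theta(1+\theta)\ln p}$. The theorem now follows from Lemma 1. □

If we ask only for the existence of a good basis, the number of variables disappears too.

**Corollary 1.** *Let $0<\eta<1/2$ and let $\delta$ be uniform in $\Omega$. With probability at least $1-2\eta$, some optimal basis $B$ satisfies*

$$\tau_B(\delta)\ge\varepsilon_0:=\frac{\eta}{12\,m^3\sqrt{\theta(1+\theta)\ln(3m/\eta)}}.$$

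*Proof.* In the norm with unit ball $\mathcal M$, the set $\delta^0+\mathcal M$ has a $\frac12$-net of at most $5^m$ points. Comparing support functions shows that the convex hull of this net contains $\delta^0+\frac12\mathcal M$.

By John's theorem, in suitable affine coordinates $\Delta$ lies between concentric Euclidean balls of radii $1$ and $m$. In these coordinates it has an $(\eta/m)$-net of at most $(3m^2/\eta)^m$ points. The convex hull of this net contains a copy of $\Delta$ scaled by $1-\eta/m$, whose volume is at least $(1-\eta)\operatorname{vol}\Delta$.

By Carathéodory's theorem, each point of the two nets is a nonnegative combination of at most $m$ columns. Let $P'$ index all the columns used. Then

$$|P'|\le2m(3m^2/\eta)^m\le(3m/\eta)^{2m}.$$

The sets $\mathcal M'$ and $\Omega'$ defined by $P'$ satisfy $\mathcal M'\supseteq\frac12\mathcal M$ and $\Pr[\delta\in\Omega']\ge1-\eta$. Condition on $\delta\in\Omega'$ and apply Theorem 2 to $P'$ with $\varepsilon=2\varepsilon_0$. The conditional probability of failure is at most $8\sqrt2\,\eta/12<\eta$. □

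The next statement involves no nominal right-hand side. It compares the two tolerances at the same point.

**Corollary 2.** *Fix any norm on $\mathbb R^m$, and let $\rho(\delta)$ be the radius of the largest ball in $\mathcal C$ centred at $\delta$. Let $\delta$ be uniform in $\Delta$, let $r$ be distributed by (5), and let $0<\eta<1/2$. With probability at least $1-2\eta$, the region $\Upsilon_{B(\delta)}$ contains the ball centred at $\delta$ with radius*

$$\frac{\eta^{3/2}\rho(\delta)}{8\,m^3\sqrt{\ln p}}.$$

*Proof.* Let $\bar\delta$ maximize $\rho$ over $\Delta$. The proof of Theorem 2 uses only that the nominal vector is interior to $\mathcal C$. We may thus apply it to $(\eta/m)\bar\delta$ and to $w/(1-\eta/m)$. This rescaling of $w$ does not change $B(\delta)$.

The new set $\Omega$ is $(\eta/m)\bar\delta+(1-\eta/m)\Delta$. It lies in $\Delta$ and has volume at least $(1-\eta)\operatorname{vol}\Delta$. The new set $\mathcal M$ contains the ball of radius $\eta\rho(\bar\delta)/m$, and $\theta(1+\theta)\le4\eta/m$. It remains to take $\varepsilon=\sqrt\eta/(8m^2\sqrt{\ln p})$. □

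### 2.4 Examples

In both examples $m\ge3$, $d:=m-1$, $w:=e_m$, and all costs $c_j$ equal one. The last equation fixes the sum of the variables, so every feasible solution is optimal. The vector $\delta^0$ is interior to the cone of all columns. We may therefore take $x^*>0$, and the interior of $\mathcal C$ is the region of both support set and optimal partition invariancy.

**Example 1.** Consider the constraints

$$x_i^+-x_i^-=\delta_i\quad(i=1,\dots,d),\qquad\sum_{i=1}^d(x_i^++x_i^-)=\delta_m,\qquad x\ge0.$$

They describe flows along $d$ parallel two-arc routes from a source to a sink. The middle node of route $i$ has demand $\delta_i$, and $\delta_m$ is the supply of the source plus the demand of the sink.

The columns are $a_i^\pm=\pm e_i+e_m$, and $\mathcal C=\{\delta\mid\sum_{i\le d}|\delta_i|\le\delta_m\}$. Take $\delta^0:=\theta e_m$ with any $\theta>0$. Then $\mathcal M$ is the $\ell_1$-ball of radius $\theta$.

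A basis contains both columns of one pair, say $a_l^+$ and $a_l^-$, and one column of every other pair. The identity $a_i^\mp=a_l^++a_l^--a_i^\pm$ shows that $\kappa=1$.

**Theorem 3.** *In Example 1, for uniform $\delta\in\Omega$ and $\varepsilon>0$, we have*

$$\Pr[\text{some optimal basis } B\text{ has }\tau_B(\delta)\ge\varepsilon]\le2\exp(-\varepsilon\theta m^2/4).$$

*Proof.* If $B$ contains only one column of pair $i$, then $\Upsilon_B$ lies on one side of the hyperplane $\delta_i=0$. Since $\pm\theta e_i\in\mathcal M$, we get $\tau_B(\delta)\le|\delta_i|/\theta$. The event in question thus requires $|\delta_i|\ge\varepsilon\theta$ for all but at most one $i\le d$. In particular, this inequality holds for all of the first $k:=\lfloor d/2\rfloor$ indices or for all of the last $k$.

Write $\delta=\delta^0+\xi$. The vector

$$\Big(|\xi_1|,\dots,|\xi_d|,\ \xi_m-\sum_{i\le d}|\xi_i|\Big)$$

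is uniform in the simplex $\{v\in\mathbb R^m\mid v\ge0,\ \sum_iv_i\le1\}$. Hence $k$ given coordinates are all at least $\varepsilon\theta$ with probability $\max\{0,1-k\varepsilon\theta\}^m\le e^{-km\varepsilon\theta}$. Finally, $k\ge m/4$. □

By Theorems 1 and 3, the median of the best $\tau_B$ in this example lies between $1/(4\theta m^2)$ and $6/(\theta m^2)$. So Theorem 1 is sharp up to a constant factor for bounded $\kappa$, and no rule for selecting a basis can bring the exponent in Theorem 2 below $2$.

**Example 2.** We show that Theorem 2 fails for an arbitrary generic $r$. The construction is of Klee–Minty type [13]. Take the columns

$$a_0=e_m,\qquad a_i^\pm=\pm e_i-\tfrac32e_{i+1}+e_m\quad(1\le i<d),\qquad a_d^\pm=\pm e_d+e_m,$$

and $\delta^0:=(-6,\dots,-6,8m)^T$, so that $\theta=8m$. Give $a_0$ the auxiliary cost $0$, and give both columns $a_i^\pm$ the cost $r_i:=4^{-i}$.

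1. (Feasibility) Let $\|\delta-\delta^0\|_\infty\le2$, which includes all of $\Omega$. Define $y_1:=\delta_1$ and $y_i:=\delta_i+\frac32|y_{i-1}|$ for $2\le i\le d$. Since $-8\le\delta_i\le-4$, induction gives $|y_i|\le8$. Let $\sigma_i\in\{-1,1\}$ be a sign of $y_i$, and let $B$ consist of $a_0$ and the columns $a_i^{\sigma_i}$. The basic variables equal $|y_1|,\dots,|y_d|$ and $\delta_m-\sum_i|y_i|>0$. Hence $B$ is feasible, and $\mathcal M\supseteq[-2,2]^m$.

2. (Optimality) The dual solution of $B$ in (1) has $z_m=0$ and $z_i=\sigma_i(r_i+\frac32z_{i+1})$ for $i\le d$. Backward induction gives $|z_i|\le2r_i$, so $|z_{i+1}|\le r_i/2$. For the nonbasic column of pair $i$,
$$(a_i^{-\sigma_i})^Tz=-r_i-3z_{i+1}\le r_i/2<r_i.$$
Thus $B$ is the only optimal basis of (1) whenever all $y_i\ne0$. The inequalities are strict, so this remains true for all $r$ in a neighbourhood, including generic ones.

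3. (Tolerance) The basic variable of pair $d$ is at most $8$. With $B$ fixed, its derivative with respect to $\delta_1$ has absolute value $(3/2)^{d-1}$. Since $\pm2e_1\in\mathcal M$, we obtain
$$\tau(\delta)\le4\,(2/3)^{m-2}\qquad\text{for almost all }\delta\in\Omega.$$

For the same program, the random objective (5) gives $\tau(\delta)=\Omega(m^{-7/2}/\sqrt{\log m})$ with probability at least $1/2$.

## 3 Objective function perturbation

Now consider

$$\min\ \lambda^Tx\ \text{ subject to }\ Ax=b,\ x\ge0, \tag{P$_\lambda$}$$

where $A$ has rank $m$ and $k:=n-m\ge2$. Let $x^*$ be a vertex, possibly degenerate, with support $P$, and let $Z$ be the complement of $P$. By [7, Section 2.2], the region of support set invariancy is

$$\Upsilon_1(x^*)=\{A^Ty+s\mid s_P=0,\ s_Z\ge0\}.$$

We assume that $\lambda^0$ is interior to this region and that some feasible solution $\bar x$ is positive.

Let the rows of $G\in\mathbb R^{k\times n}$ form a basis of the kernel of $A$. The kernel of $G$ is then the row space of $A$, so

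$$\Upsilon_1(x^*)=\{\lambda\mid G\lambda\in\mathcal C\},\qquad\text{where now }\ \mathcal C:=\{G_Zs_Z\mid s_Z\ge0\}.$$

**Theorem 4.** *Under these assumptions, Theorems 1 and 2 and Corollaries 1 and 2 hold for (P$_\lambda$), with $A_P$, $\delta$, $m$ and $p$ replaced by $G_Z$, $G\lambda$, $k$ and $|Z|$. A basis $N\subseteq Z$ of $G$ stands for the complementary basis $B$ of $A$, which represents $x^*$. The cones of Examples 1 and 2 occur in this way.*

*Proof.* The columns of $A_P$ are independent, so no nonzero vector in the kernel of $A$ vanishes on $Z$. Hence $G_Z$ has rank $k$. Write $\bar x-x^*=G^Tw$. Then $G_Z^Tw=\bar x_Z>0$. Since $G$ is surjective, $G\lambda^0$ is interior to $\mathcal C$. All assumptions of Section 2 are therefore satisfied.

A set $N$ is a basis of $G$ if and only if its complement $B$ is a basis of $A$. Moreover, $N\subseteq Z$ means that $B\supseteq P$, that is, $B$ represents $x^*$. Such a basis is optimal exactly when $\lambda=A^Ty+s$ with $s_B=0$ and $s_N\ge0$. This is equivalent to $G\lambda\in\{G_Ns_N\mid s_N\ge0\}$. So both kinds of critical regions are preimages under $G$ of the regions of Section 2, and inclusions between them are preserved.

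For the last claim, let $G$ be the matrix of either example. Choose $A$ of full row rank whose kernel is the row space of $G$. Put $b:=0$ and $x^*:=0$, and choose $\lambda^0$ with $G\lambda^0=\delta^0$. The last row of $G$ is a positive feasible solution. □

## 4 Concluding remarks

We compared the convex critical regions of [7] with the regions of optimal basis invariancy, assuming that the former are pointed and full-dimensional (modulo the row space of $A$ for objective function perturbation). For most parameter values, in the sense of Theorem 2 and Corollary 2, the gain in tolerance is at most polynomial, whatever the matrix. A basis that certifies this is obtained from one auxiliary linear program. A quadratic gain does occur, even against the best basis of a network program, and against a badly selected basis the gain can be exponential.

For $\theta=1$ and bounded $\kappa$, the worst-case median gain has order exactly $m^2$. For general matrices with polynomially many columns, we have only shown that its exponent lies between $2$ and $5/2$. With no restriction on the number of columns it lies between $2$ and $3$. Our lower bounds also use that the perturbation is spread over a truncation of the whole cone. They do not cover perturbations confined to a few prescribed directions.

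## References

[1] Bach, E.; Black, A. E.; Huiberts, S.; Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book, arXiv preprint, 2025.

[2] Bárány, I.; Katchalski, M.; Pach, J.: Quantitative Helly-type theorems, *Proc. Amer. Math. Soc.* **86** (1982), pp. 109–114.

[3] Friedlander, M. P.: Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584, 2026.

[4] Gal, T.; Nedoma, J.: Multiparametric linear programming, *Manage. Sci.* **18**, No. 7 (1972), pp. 406–422.

[5] Gusakova, A.; Kabluchko, Z.; Thäle, C.: The β-Delaunay tessellation II: the Gaussian limit tessellation, *Electron. J. Probab.* **27** (2022).

[6] Hadigheh, A. G.; Terlaky, T.: Sensitivity analysis in linear optimization: invariant support set intervals, *Eur. J. Oper. Res.* **169**, No. 3 (2006), pp. 1158–1175.

[7] Hladík, M.: Multiparametric linear programming: support set and optimal partition invariancy, KAM Series preprint 815, Charles University, 2007; journal version in *Eur. J. Oper. Res.* **202**, No. 1 (2010), pp. 25–31. Section numbers refer to the preprint.

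[8] Hladík, M.: Tolerance analysis in linear systems and linear programming, *Optim. Methods Softw.* **26**, No. 3 (2011), pp. 381–396.

[9] Ivanov, G.; Naszódi, M.: Quantitative Steinitz theorem: a polynomial bound, *Bull. Lond. Math. Soc.* **56** (2024), pp. 796–802.

[10] Jansen, B.; de Jong, J. J.; Roos, C.; Terlaky, T.: Sensitivity analysis in linear programming: Just be careful!, *Eur. J. Oper. Res.* **101**, No. 1 (1997), pp. 15–28.

[11] John, F.: Extremum problems with inequalities as subsidiary conditions, in: *Studies and essays presented to R. Courant on his 60th birthday*, Interscience, New York, 1948, pp. 187–204.

[12] Kelner, J. A.; Spielman, D. A.: A randomized polynomial-time simplex algorithm for linear programming, in: *Proc. 38th ACM Symposium on Theory of Computing*, 2006, pp. 51–60.

[13] Klee, V.; Minty, G. J.: How good is the simplex algorithm?, in: Shisha, O. (ed.), *Inequalities III*, Academic Press, New York, 1972, pp. 159–175.

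[14] Møller, J.; Zuyev, S.: Gamma-type results and other related properties of Poisson processes, *Adv. Appl. Probab.* **28** (1996), pp. 662–673.

[15] Spielman, D. A.; Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51**, No. 3 (2004), pp. 385–463.

[16] Wendell, R. E.: The tolerance approach to sensitivity analysis in linear programming, *Manage. Sci.* **31**, No. 5 (1985), pp. 564–578.
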